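# BM3D frames and the limits of decoupled image deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The IDD-BM3D algorithm of Danielyan, Katkovnik and Egiazarian seeks a Nash equilibrium between blur inversion and thresholding in a BM3D frame. Its convergence theorem asserts that, with equal group weights, the iterates converge for all parameters whenever an equilibrium exists. We show that this fails for non-tight frames and determine what holds instead. With soft thresholding and arbitrary weights, an equilibrium exists and the algorithm converges linearly as long as the condition number of the frame does not exceed an explicit constant $\kappa_*$. For Gaussian and other invertible low-pass blurs, the algorithm can cycle immediately above $\kappa_*$, and approximating the equilibrium by any method becomes PPAD-hard. With hard thresholding, the algorithm converges linearly if the frame operator commutes with the blur. For an invertible blur and any periodic frame operator that does not commute with its Gram matrix, deciding whether an equilibrium exists is NP-hard.

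## I. Introduction

We study the recovery of an image $y\in\mathbb R^N$ from the data
$$z=Ay+\sigma\varepsilon ,$$
where $A$ is a circular convolution and $\varepsilon$ is standard Gaussian noise. In [1], the BM3D filter [2] is described by an analysis matrix $\Phi$ and a synthesis matrix $\Psi$. The reconstruction is defined as a Nash equilibrium of two criteria, and IDD-BM3D minimizes these criteria in turn.

Proposition 3 of [1] states that IDD-BM3D with equal group weights converges for all parameters if an equilibrium exists. The proof treats soft thresholding and bounds the norm of $\Phi(I+\mu A^TA)^{-1}\Psi$, for a parameter $\mu>0$, by its spectral radius. That matrix is symmetric only when the frame operator commutes with $A^TA$, so the step is unjustified for a general non-tight frame. Hard thresholding and unequal weights, which give the best experimental results in [1], are not covered.

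Such iterations are now studied as plug-and-play methods [3]. Standard guarantees assume that the denoiser, or its residual, is suitably nonexpansive in the Euclidean norm [4], [5]. Frame shrinkage is firmly nonexpansive in a different norm, defined by the frame operator [6], [7]. Kernel denoisers show the same mismatch. For them, convergence is restored in [8], [9] by moving the data step to the norm of the denoiser, which changes the fixed point. For the unmodified iterations, [9] shows that contractivity can be lost, and [10] proves stability for linear stochastic denoisers and small steps. Hard thresholding iterations that descend a single criterion are analyzed in [11], [12]. To our knowledge, neither the exact convergence range nor the computational complexity of the decoupled problem was known.

This paper makes three contributions.

First, we prove existence of an equilibrium and linear convergence of IDD-BM3D for arbitrary group weights, under explicit conditions, for both soft and hard thresholding.

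Second, we show that conditions are needed. Proposition 3 of [1] fails with the block size, group size and transforms used in that paper, for two of its benchmark blurs.

Third, and mainly, we show that the obstruction lies in the equilibrium problem itself. Fix an invertible blur, the parameters, and a periodic frame operator. With soft thresholding, either a simple variant of IDD-BM3D converges for all such frames, or approximating the equilibrium is PPAD-hard. With hard thresholding, either IDD-BM3D converges for all such frames, or deciding existence is NP-hard.

Section II fixes the notation. Section III states the convergence results and counterexamples, and Section IV the complexity results. Section V discusses their scope, and Section VI concludes. The proofs are collected in the appendices.

## II. BM3D frames and the decoupled problem

### A. Matrix representation

Images are functions on $\mathbb Z_n^2$, with $N=n^2$. The point spread function (PSF) $h\neq0$ is a real, exponentially decaying function on $\mathbb Z^2$, wrapped around the image. Its transfer function $\hat h(\nu)=\sum_xh(x)e^{-i\nu\cdot x}$ is real analytic. We call $h$ *low-pass* if $|\hat h|$ is not constant, is largest at $0$, and is smallest at $(\pi,\pi)$. Binomial kernels are low-pass. So are sampled Gaussians, whose transfer functions moreover have no zeros.

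As in [1, Sec. II], a BM3D frame is given by:

- a family of groups covering the image, each an ordered list of $K$ distinct $B\times B$ blocks;
- orthogonal matrices $D_1$ and $D_2$ of orders $K$ and $B$;
- a positive weight for each group.

The matrix $\Phi$ applies $D_1\otimes D_2\otimes D_2$ to every group, and its rows are called atoms. Let $G=\operatorname{diag}(g_i)$ assign to each coefficient the weight of its group. Then
$$W=\Phi^TG\Phi,\qquad \Psi=W^{-1}\Phi^TG,\qquad \Psi\Phi=I .$$
The frame operator $W$ is diagonal. Its entry $W(x)$ is the total weight of the grouped blocks containing the pixel $x$. We write
$$\kappa=\frac{\max W}{\min W},\qquad \langle u,v\rangle_W=u^TWv .$$
For equal weights, $\kappa$ is the ratio of the frame bounds.

### B. Nash equilibrium and IDD-BM3D

The parameters $\sigma,\tau,\gamma,\xi$ of [1] enter only through $\mu=\gamma/\sigma^2$ and the threshold $\theta$. The latter is $\tau\xi$ for soft and $\sqrt{2\tau\xi}$ for hard thresholding. Put
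$$H=A^TA,\qquad P=(I+\mu H)^{-1},\qquad b=\mu A^Tz .$$
A pair $(y,\omega)$ is an equilibrium if
$$y=P(b+\Psi\omega),\qquad \omega=\mathrm{Th}(\Phi y). \tag{1}$$
Under hard thresholding, a coefficient of modulus exactly $\theta$ may be kept or discarded in (1), since both choices minimize the denoising criterion.

Let $y^\circ$ solve $Hy^\circ=A^Tz$, and let $s=\Phi y-\omega$. Then $\|s\|_\infty\le\theta$, and the first equation in (1) reads
$$\mu H(y-y^\circ)+\Psi s=0. \tag{2}$$
For soft thresholding $s=\operatorname{clip}(\Phi y)$, where clip projects each entry onto $[-\theta,\theta]$.

IDD-BM3D is the iteration
$$y_{t+1}=T(y_t):=P\big(b+\mathcal D(y_t)\big),\qquad \mathcal D(y)=\Psi\,\mathrm{Th}(\Phi y),$$
with $\omega_t=\mathrm{Th}(\Phi y_t)$. The initialization in [1] gives $y_1=P(b+y_0)$, so every orbit of $T$ is a run of the algorithm. Linear convergence means that the error is bounded by a decreasing geometric sequence.

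Finally, set
$$\alpha=\frac1{1+\mu\max|\hat h|^2},\qquad \beta=\frac1{1+\mu\min|\hat h|^2},$$
$$\kappa_*=\left(\frac{\sqrt{1-\alpha}+\sqrt{1-\beta}}{\sqrt{1-\alpha}-\sqrt{1-\beta}}\right)^{2}, \tag{3}$$
with $\kappa_*=\infty$ if $\alpha=\beta$. We also use
$$c=\frac{\alpha+\beta}2,\quad r=\frac{\beta-\alpha}2,\quad k(\kappa)=\frac{\kappa^{1/2}+\kappa^{-1/2}}2,\quad \varrho=c+r\,k(\kappa).$$
For $r>0$ we have $k(\kappa_*)=(1-c)/r$. Thus $\kappa\le\kappa_*$ is equivalent to $\varrho\le1$.

## III. Convergence

### A. IDD-BM3D algorithm

The next three propositions hold for every BM3D frame, all positive weights and all data. The blur may be singular.

**Proposition 1 (soft thresholding).** *Suppose that $\kappa\le\kappa_*$ or $WH=HW$. Then an equilibrium exists, and IDD-BM3D converges linearly to an equilibrium from every starting point. If $\kappa<\kappa_*$, the equilibrium is unique and the error is $O\big((2-\varrho)^{-t/2}\big)$.*

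**Proposition 2 (hard thresholding).** *Suppose that $WH=HW$. Then, for all parameters and every starting point, the support of $\omega_t$ is eventually constant and $(y_t,\omega_t)$ converges linearly to an equilibrium. In particular, an equilibrium exists.*

### B. Reflected algorithm

The number $\kappa$ ignores how the entries of $W$ are arranged. A finer condition is
$$\langle v,Pv\rangle_W\le\|v\|_W^2\quad\text{for all }v\in\mathbb R^N. \tag{C}$$
It follows from either hypothesis of Proposition 1. Consider the iteration
$$y_{t+1}=\tfrac12y_t+\tfrac12(I+2\mu H)^{-1}\big(2b+2\mathcal D(y_t)-y_t\big). \tag{4}$$
Like IDD-BM3D, it uses one denoising and one Fourier-domain inversion per step. It is a Douglas–Rachford scheme [13]. Related reflections appear in [14], and a monotonicity condition like (C) is used for equilibrium networks in [15].

**Proposition 3.** *With soft thresholding, (4) has the same fixed points as $T$. Under (C), a fixed point $y^*$ exists, (4) converges linearly to a fixed point, and*
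$$\|y_t-T(y_t)\|_2\le2\sqrt{\frac{\kappa}{t+1}}\;\|y_0-y^*\|_2 .$$

Propositions 1–3 are proved in Appendix A.

### C. Failure of convergence

**Proposition 4.** *Let $\theta>0$. Both statements hold with unit group weights, for soft and for hard thresholding.*

*(a) Let $h$ be the $9\times9$ uniform kernel or the kernel $[1\,4\,6\,4\,1]^T[1\,4\,6\,4\,1]/256$. Let $B=4$ and $K=8$, let $D_1$ be the Haar matrix, and let $D_2$ be any orthogonal matrix. There are an image size, a grouping with $\kappa=7$, a value of $\mu$ and data $z$ such that an equilibrium exists and IDD-BM3D has non-convergent orbits arbitrarily close to it.*

*(b) Let $h$ be low-pass, $\mu>0$ and $\kappa_0>\kappa_*$. There are a BM3D frame with $B=1$ and $\kappa\le\kappa_0$, and data $z$, such that an equilibrium exists and IDD-BM3D has non-constant periodic orbits arbitrarily close to it.*

Part (a) disproves [1, Proposition 3] for the blurs of scenarios 3 and 4 of that paper. Part (b) shows that (3) cannot be enlarged. The proof is in Appendix B.

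## IV. Complexity

A *pattern* is a periodic function $w:\mathbb Z^2\to\{1,2,\dots\}$. It defines a diagonal matrix on every image whose side is a multiple of the period. A frame *has pattern $w$* if $W$ is a scalar multiple of that matrix. In the next two propositions, $\mu$, $\theta$, $w$ and $h$ are fixed, and $\hat h$ has no zeros.

**Proposition 5 (soft thresholding).** *Suppose that $w$ violates (C) for at least one image size. Then there are fixed $K$, $D_1$ and constants $\epsilon,C>0$ for which the following problem is PPAD-hard. Given a grouping with $B=1$, unit weights and pattern $w$, and rational data with $\|z\|_\infty\le C$, find $y$ with $\|y-T(y)\|_\infty\le\epsilon$.*

In these instances an equilibrium exists by Lemma 8 below, and its entries are bounded by (2). If instead $w$ satisfies (C) for all image sizes, Proposition 3 solves the same problem in $O(N/\epsilon^2)$ iterations from $y_0=0$. So, unless PPAD problems can be solved in polynomial time, no efficient algorithm handles more patterns than (4).

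**Proposition 6 (hard thresholding).** *Suppose that $w$ does not commute with $H$ for at least one image size. Then there are fixed $K$, $D_1$ and a finite list of weights for which the following problem is NP-hard. Given a grouping with $B=1$, weights from the list and pattern $w$, and rational data $z$, decide whether an equilibrium exists.*

In particular, equilibria need not exist. IDD-BM3D then converges from no starting point, because any limit would satisfy (1). Both propositions are proved in Appendix C.

Together these results give the following classification.

**Theorem 7.** *Let $h$ be low-pass with $\hat h$ free of zeros, for instance a sampled Gaussian. Fix $\mu,\theta>0$ and consider all BM3D frames with $\kappa\le\kappa_0$.*

*(a) With soft thresholding, IDD-BM3D converges for all these frames, all data and all starting points if and only if $\kappa_0\le\kappa_*$. The convergence is then linear. If $\kappa_0>\kappa_*$, finding a point with $\|y-T(y)\|_\infty\le\epsilon$ is PPAD-hard for some constant $\epsilon>0$.*

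*(b) With hard thresholding, IDD-BM3D converges for all these frames, all data and all starting points if and only if $\kappa_0=1$. The convergence is then linear. If $\kappa_0>1$, deciding whether an equilibrium exists is NP-hard.*

The deduction is given at the end of Appendix C.

## V. Discussion

The constant $\kappa_*$ can be large for a mild blur. For the Gaussian of standard deviation $0.4$ and $\mu=1$ it is about $94$. It equals $1$ when $\hat h$ has a zero. According to [1], the entries of $W$ can differ by factors of hundreds in practice, so strong blurs place the algorithm outside the guaranteed range.

The negative results are worst-case statements. Their groupings and data are designed, and we do not claim that block matching on natural images produces them. They show that any explanation of the convergence observed in practice must use more than the frame identities.

Propositions 4(b), 5 and 6 use one-pixel blocks and a specially chosen $D_1$. They carry over to any block size if $h$ is dilated by the factor $B$. Replacing each pixel by an aligned block then preserves $\alpha$, $\beta$ and $\kappa$, and splits the problem into $B^2$ independent copies. For an undilated PSF with one prescribed 3-D transform, the exact threshold may exceed $\kappa_*$, and we do not determine it.

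## VI. Conclusions

The convergence of IDD-BM3D depends on how the frame operator interacts with the blur. Within the ranges found here, equal weights and the assumed existence of an equilibrium are unnecessary, and convergence is linear. For invertible low-pass blurs these ranges are exact, and beyond them the decoupled problem is computationally hard.

## Appendix A

### A. Preliminary facts

In this subsection the thresholding is soft. Let $\delta=\mathrm{Th}(\Phi y)-\mathrm{Th}(\Phi y')$. The matrix $G^{1/2}\Phi W^{-1}\Phi^TG^{1/2}$ is an orthogonal projector, and scalar soft thresholding is nondecreasing and 1-Lipschitz. Hence $\|\Psi\delta\|_W^2\le\delta^TG\delta\le\delta^TG\Phi(y-y')$, that is,
$$\|\mathcal Dy-\mathcal Dy'\|_W^2\le\langle\mathcal Dy-\mathcal Dy',\,y-y'\rangle_W . \tag{5}$$
This is the weighted form of the observation in [6], [7].

**Lemma 8.** *An equilibrium exists if $W\ker A=\ker A$. This holds when $A$ is invertible and when (C) is satisfied.*

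*Proof.* Under (C), the matrix $W(I-P)+(I-P)W$ is positive semidefinite. Its quadratic form vanishes at each $v\in\ker A=\ker(I-P)$, so it annihilates $v$. Thus $(I-P)Wv=0$ and $Wv\in\ker A$.

Now assume $W\ker A=\ker A$. Give the coefficient space the inner product defined by $G$. Let $\mathcal S$ be the intersection of the cube $\|s\|_\infty\le\theta$ with the orthogonal complement of $\Phi\ker A$. For $s\in\mathcal S$ we have $\Psi s\perp\ker A$, so $y(s)=y^\circ-(\mu H)^+\Psi s$ satisfies (2).

By Brouwer's theorem, some $s\in\mathcal S$ equals the projection of $\Phi y(s)$ onto $\mathcal S$. The normal cone of the polyhedron $\mathcal S$ at $s$ is the sum of $\Phi\ker A$ and the normal cone of the cube. Therefore $s=\operatorname{clip}(\Phi(y(s)+v))$ for some $v\in\ker A$, and $y(s)+v$ still satisfies (2). ∎

The next lemma is standard.

**Lemma 9.** *Let $S$ be continuous and piecewise affine, with a nonempty set $F$ of fixed points. Suppose that, for some inner product norm and some $\delta>0$,*
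$$\|Sx-Sx'\|^2+\delta\|(x-Sx)-(x'-Sx')\|^2\le\|x-x'\|^2 .$$
*Then $x_t=S^tx_0$ converges linearly to a point of $F$, and $\delta(t+1)\|x_{t+1}-x_t\|^2\le\operatorname{dist}(x_0,F)^2$.*

*Proof.* With $d_t=\operatorname{dist}(x_t,F)$ we have $d_{t+1}^2+\delta\|x_{t+1}-x_t\|^2\le d_t^2$. The step lengths are nonincreasing, which gives the last claim. By Robinson's error bound for polyhedral maps [16], $\operatorname{dist}(x,F)\le C\|x-Sx\|$ whenever $\|x-Sx\|$ is small enough. So eventually $d_{t+1}^2\le(1-\delta/C^2)d_t^2$, and the steps decay geometrically. ∎

### B. Proof of Proposition 1

The denoised images $x_t=\mathcal D(y_t)$ follow the map $S(x)=\mathcal D(P(b+x))$, and $y_{t+1}=P(b+x_t)$. Put $d=x-x'$ and $e=Sx-Sx'$. By (5),
$$\|e\|_W^2\le\langle e,Pd\rangle_W . \tag{6}$$

Let $\kappa\le\kappa_*$ and $k=k(\kappa)$. Rescale the weights so that $\min W\cdot\max W=1$. Then $W^2+I\preceq2kW$, as in the usual proof of the Kantorovich inequality. Since $\|P-cI\|_2\le r$,
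$$
\begin{aligned}
2\langle e,(P-cI)d\rangle_W&\le r\big(\|We\|_2^2+\|d\|_2^2\big)\\
&\le r\big(2k\|e\|_W^2-\|e\|_2^2+\|d\|_2^2\big).
\end{aligned}\tag{7}
$$
This holds for any two vectors. Taking them equal gives $\langle d,Pd\rangle_W\le\varrho\|d\|_W^2$. So (C) holds, and an equilibrium exists by Lemma 8.

Combine (6) and (7) with $2\langle e,d\rangle_W=\|e\|_W^2+\|d\|_W^2-\|e-d\|_W^2$. In the norm of $V=cW+rI$ the result is
$$\|e\|_V^2+2(1-\varrho)\|e\|_W^2+c\|e-d\|_W^2\le\|d\|_V^2 .$$
Thus Lemma 9 applies. Moreover $V\preceq(c+r\sqrt\kappa)W\preceq2W$, so $(2-\varrho)\|e\|_V^2\le\|d\|_V^2$. For $\varrho<1$ this gives uniqueness and the stated rate.

If $WH=HW$, then $V=WP$ is symmetric and $0\prec V\preceq W$, so (C) holds. Now (6) gives $\|e\|_V^2+\|e-d\|_V^2\le\|d\|_V^2$, and Lemmas 8 and 9 apply again. ∎

### C. Proof of Proposition 2

As in [11], we show that the support stabilizes. The additional difficulty is that jumps of different coefficients might cancel under $\Psi$.

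The matrix $WH$ is symmetric and positive semidefinite. Hence
$$\mathcal E(y,\omega)=\mu\langle y-y^\circ,H(y-y^\circ)\rangle_W+\sum_ig_i\big[(\Phi y-\omega)_i^2+\theta^2\,1_{\omega_i\ne0}\big]$$
is nonnegative. Hard thresholding minimizes it in $\omega$. Its gradient in $y$ is $2W(P^{-1}y-b-\Psi\omega)$, and its Hessian in $y$ is at least $2W$. So the deblurring step minimizes it in $y$ and lowers it by at least $\|\Delta_t\|_W^2$, where $\Delta_t=y_{t+1}-y_t$. It follows that
$$\Delta_t\to0,\qquad \Psi(\omega_{t+1}-\omega_t)=P^{-1}\Delta_{t+1}\to0 .$$

Define a vector $q_t$ as follows. Its $i$-th entry is $\operatorname{sign}(\Phi\Delta_t)_i$ if coefficient $i$ enters or leaves the support between times $t$ and $t+1$, and is $0$ otherwise. At such a change $(\Phi\Delta_t)_i\ne0$. Since $\Phi\Delta_t\to0$, we have $\omega_{t+1}-\omega_t=\theta q_t+o(1)$, and so $\Psi q_t\to0$. The vectors $q_t$ take finitely many values, hence $\Psi q_t=0$ for large $t$. Then
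$$0=\langle\Psi q_t,\Delta_t\rangle_W=\sum_{i:\,(q_t)_i\ne0}g_i\,|(\Phi\Delta_t)_i| ,$$
which forces $q_t=0$.

The support is therefore eventually constant, and from then on $\Delta_{t+1}=L\Delta_t$ for a fixed matrix $L$. A solution of such a recursion that tends to zero does so geometrically, by the Jordan form. Hence $(y_t,\omega_t)$ converges linearly, and its limit satisfies (1). ∎

### D. Proof of Proposition 3

Let $S$ be the map in (4). A direct computation gives
$$y-Sy=(I+2\mu H)^{-1}(I+\mu H)\big(y-T(y)\big).$$
So the fixed points of $S$ and $T$ agree, and $\|y-T(y)\|_2\le2\|y-Sy\|_2$.

We have $(I+2\mu H)^{-1}=P(2I-P)^{-1}$ and
$$\|(2I-P)v\|_W^2-\|Pv\|_W^2=4\big(\|v\|_W^2-\langle v,Pv\rangle_W\big).$$
Thus (C) makes $(I+2\mu H)^{-1}$ nonexpansive in the $W$-norm. By (5), $2\mathcal D-I$ is nonexpansive too. So $S$ is the mean of the identity and a nonexpansive map. It has a fixed point by Lemma 8, and Lemma 9 applies with $\delta=1$. Passing to the Euclidean norm costs the factor $\sqrt\kappa$. ∎

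## Appendix B

### A. Antiperiodic images

Let $m_1,m_2$ be powers of two, and let the image side be a multiple of $2m_1$ and $2m_2$. Let $\mathcal Y$ be the space of images that change sign under each of the shifts $(m_1,0)$ and $(0,m_2)$. Their frequencies form the grid $O(m_1)\times O(m_2)$, where $O(m)$ is the set of odd multiples of $\pi/m$.

There are arbitrarily large $m_1,m_2$ for which $\hat h$ has no zero on this grid. Indeed, the sets $O(m)$ are disjoint for different powers of two. By analyticity, $\hat h(\nu_1,\cdot)\equiv0$ for only finitely many $\nu_1$, and we choose $m_1$ to avoid these. Finitely many zeros then remain on the lines $\nu_1\in O(m_1)$, and we choose $m_2$ to avoid them.

Suppose that $\hat h$ has no zero on the grid and that the grouping is invariant under both shifts. Then $A$ is invertible on $\mathcal Y$, and the odd map $\mathcal D$ preserves $\mathcal Y$. Consequently *every $y^*\in\mathcal Y$ is an equilibrium for some data*: solve $\mu A^Tz=P^{-1}y^*-\mathcal D(y^*)$ in $\mathcal Y$.

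If no coefficient of $y^*$ has modulus $\theta$, then $T(y^*+d)=y^*+Ld$ for small $d$. Here $L=P\Psi M\Phi$, and $M$ is the mask of the coefficients of modulus above $\theta$. This holds for both thresholdings. Suppose that $Lv=\zeta v$ with $|\zeta|=1$, $\zeta\ne1$, $v\neq0$ and $v\perp\bar v$. Then, for small $\epsilon$,
$$y_t=y^*+\epsilon\operatorname{Re}(\zeta^tv) \tag{8}$$
is an orbit whose steps have constant nonzero length. It remains to produce such an eigenvector.

### B. Proof of Proposition 4(a)

*Grouping.* Take $m_1=m_2=m$ large and image side $2m$. Both kernels are separable. The zeros of the one-dimensional factor are $2\pi j/9$ with $9\nmid j$ for the uniform kernel, and $\pi$ for the binomial kernel. So $\hat h$ has no zero on the grid.

Tile the image by $4\times4$ blocks. Each block in an even block column is the reference block of one group. The other seven blocks of that group lie at the block offsets
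$$\mathcal O=\{(\pm3,2),\ (\pm3,-2),\ (\pm3,1),\ (3,-1)\}.$$
Then $W=1$ on the even block columns and $W=7$ on the odd ones.

Put $\nu^0=(2\pi/3,\pi/8)$ for the uniform kernel and $\nu^0=(\pi,\pi/8)$ for the binomial kernel. Among the 16 basis blocks of $D_2\otimes D_2$, choose $\varphi$ with $\hat\varphi(\nu^0)\ne0$. The constant Haar row gives each group $J$ an atom $\phi_J$ equal to $\varphi/\sqrt8$ on each of its blocks. Call these atoms active and all others passive.

*Equilibrium.* Let $\mathcal Y_0\subset\mathcal Y$ be the subspace on which all active coefficients vanish. No passive coefficient vanishes identically on $\mathcal Y_0$. To see this, extend its atom antiperiodically to an image $y$. In the reference block of every group $J$, subtract $\sqrt8(\phi_J^Ty)\varphi$. A reference block belongs to one group only, so the result lies in $\mathcal Y_0$. It is unchanged on the group of the given atom, so its coefficient there is $1$.

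Hence some $y^*\in\mathcal Y_0$ has all passive coefficients of modulus above $\theta$. At this point
$$L=P\Big(I-W^{-1}\sum_J\phi_J\phi_J^T\Big).$$

*Spectrum.* The matrix $L$ commutes with the shifts in $8\mathbb Z\times4\mathbb Z$. For $\nu$ on the grid it therefore preserves the span of the 32 exponentials with frequencies $\nu'\in\nu+(\frac\pi4\mathbb Z\times\frac\pi2\mathbb Z)$. In this basis it equals
$$L(\nu,\mu)=(I+\mu H_\nu)^{-1}(I-uf^*),\qquad H_\nu=\operatorname{diag}|\hat h(\nu')|^2 .$$
Here $f$ and $32u$ list the Fourier transforms of $\phi_J$ and $W^{-1}\phi_J$, for the group at the origin. With $\lambda(\nu')=\sum_{o\in\mathcal O}e^{-4i\nu'\cdot o}$,
$$\bar f_{\nu'}u_{\nu'}=\frac{|\hat\varphi(\nu')|^2}{7\cdot256}\big(1+\overline{\lambda(\nu')}\big)\big(7+\lambda(\nu')\big). \tag{9}$$
These formulas define $L(\nu,\mu)$ continuously for all $\nu$.

At $\nu=\nu^0$, exactly four diagonal entries of $H_\nu$ vanish, namely those with $\nu_1'=\nu_1^0$. For these $\lambda=-4-i$, so
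$$(1+\bar\lambda)(7+\lambda)=-8+6i .$$
Let $\Pi$ project onto these four coordinates. As $\mu\to\infty$, $L(\nu^0,\mu)\to\Pi(I-uf^*)$. The limit has the eigenvector $\Pi u$ with eigenvalue $1-f^*\Pi u=1+C(8-6i)$, where $C>0$. So for some $\mu_0$ the spectral radius of $L(\nu,\mu_0)$ exceeds $1$ for all $\nu$ near $\nu^0$.

Let grid points $\nu$ tend to $\nu^0$ by increasing $m$. By (9), the four frequencies with $\nu'_1=\nu_1$ contribute to $f^*H_\nu^{-1}u$ the number $-8+6i+o(1)$ times a real factor tending to $+\infty$. The other terms stay bounded. Fix a grid point so close to $\nu^0$ that $f^*H_\nu^{-1}u$ is not real and the spectral radius at $\mu_0$ exceeds $1$.

Now $H_\nu$ is invertible, so $L(\nu,\mu)\to0$ as $\mu\to\infty$. For some $\mu>\mu_0$ there is therefore an eigenpair $(\zeta,v)$ with $|\zeta|=1$. If $\zeta=1$, then $\mu H_\nu v=-u(f^*v)$, and so $f^*H_\nu^{-1}u=-\mu$, which is real. Hence $\zeta\neq1$.

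Finally, $2\nu_2$ is close to $\pi/4$, so the frequency classes of $\nu$ and $-\nu$ are disjoint. The eigenvector, viewed as an image, is thus orthogonal to its conjugate, and (8) applies. ∎

### C. Proof of Proposition 4(b)

Choose integers $p>q$ with $\kappa_*<p/q\le\kappa_0$. Let $w(x)=q$ if $x_1+x_2$ is even and $w(x)=p$ otherwise. Take $m_1,m_2$ large as in Subsection A, and an image side exceeding $pm_1$.

Form one group from the pixels $x+(jm_1,0)$, where $x\in[0,m_1)\times[0,m_2)$ and $0\le j<w(x)$. The grouping consists of all its translates by $m_1\mathbb Z\times m_2\mathbb Z$. Then $W=w$. Restriction to the first group is a map $R:\mathcal Y\to\mathbb R^K$, and it is a multiple of an isometry for the $W$-norm. Restriction to any other group is $\pm R$.

Let $\nu=(\pi/m_1,\pi/m_2)$. Let $\mathcal B$ be spanned by the restrictions of $e^{i\nu\cdot x}$ to the even and to the odd pixels. This space is invariant under $P$ and $W$, and is orthogonal to its conjugate. After normalizing the two restrictions in the $W$-norm, $P$ acts on $\mathcal B$ as
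$$\begin{pmatrix}c'&-r'\sqrt{q/p}\\-r'\sqrt{p/q}&c'\end{pmatrix}, \tag{10}$$
where $(c',r')\to(c,r)$ as $\nu\to0$.

Put $k=k(p/q)$. On the unit vector $(\cos t,\,e^{i\vartheta}\sin t)$, the quadratic form of (10) equals
$$c'-r'\sin2t\,\big(k\cos\vartheta-i\sqrt{k^2-1}\,\sin\vartheta\big).$$
These values fill an ellipse. For large $m_1,m_2$ we have $c'<1<c'+r'k$, so $1$ is an interior point. The ellipse therefore contains a root of unity $\zeta\ne1$. Choose $v\in\mathcal B$ with $v^*Wv=1$ and $v^*WPv=\zeta$.

Let $\mathcal V$ be the real span of $\operatorname{Re}v$ and $\operatorname{Im}v$, and let $\Pi$ be the $W$-orthogonal projector onto it. Take an orthonormal basis of $R\mathcal V$ as the first two rows of $D_1$. Choose $y^*\in\mathcal V$ whose first two coefficients in the first group exceed $\theta$. Its other coefficients in that group vanish, and the remaining groups agree with it up to sign.

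Then $M\Phi d=\Phi\Pi d$ for $d\in\mathcal Y$, so $L=P\Pi$ on $\mathcal Y$. Since $\Pi Pv=\zeta v$, the vector $Pv\in\mathcal B$ is an eigenvector of $L$ with eigenvalue $\zeta$. The corresponding orbit (8) is periodic. ∎

## Appendix C

### A. Common setting

Since $\hat h$ has no zeros, $A^{-1}$ and $\Gamma=(\mu H)^{-1}$ are convolutions with summable kernels. Let $\eta$ be the kernel of $\Gamma$. It is even, and $\eta(0)>0$. For $B=1$, each entry of $\Psi s$ is a weighted mean of entries of inverse group transforms. Hence
$$\|\Gamma\Psi s\|_\infty\le\|\eta\|_1\sqrt K\,\|s\|_\infty . \tag{11}$$

In both propositions $w$ fails to commute with $H$ for some image size, because commutation implies (C). So there are $x_0,x_1\in\mathbb Z^2$ with $\eta_1:=\eta(x_1-x_0)\ne0$ and $w_0:=w(x_0)\ne w_1:=w(x_1)$. We label them so that $\eta_1(w_1^2-w_0^2)>0$. Put $p=\max w$.

We divide images into square *cells* of side $m$, a large multiple of the period of $w$. Each cell has local coordinates, with the origin at a point of the period lattice near its center. The images built below have bounded entries and occupy a fixed neighborhood of these origins. Their interactions through $\Gamma$ across different cells therefore tend to zero as $m\to\infty$, uniformly in the number of cells.

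All constants are independent of the instance being reduced. We specify $y^\circ$ and take for $z$ a rational approximation of $Ay^\circ$ of small constant accuracy. This perturbs $A^{-1}z$ arbitrarily little in the maximum norm, which the margins below absorb. The approximation needs only finitely many fixed constants and takes polynomial time.

### B. Proof of Proposition 5

A threshold game [17] is a directed graph. Write $E_{ij}=1$ if there is an edge $j\to i$, and $E_{ij}=0$ otherwise. A profile $q\in[0,1]^{\text{vertices}}$ is an $\epsilon'$-equilibrium if
$$(Eq)_i>\tfrac12+\epsilon'\Rightarrow q_i\le\epsilon',\qquad (Eq)_i<\tfrac12-\epsilon'\Rightarrow q_i\ge1-\epsilon' .$$
Finding one is PPAD-hard for every $\epsilon'<1/6$, even if all in-degrees and out-degrees are at most two [18, Theorem 4.8]. We use $\epsilon'=1/10$. Adding isolated vertices makes the number of vertices a square.

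*Step 1: representing the graph.* Put $Q(u,v)=\langle u,(I+\Gamma)v\rangle_w$ and note that $I+\Gamma=(I-P)^{-1}$. If $u$ violates (C), then $v=(I-P)u$ has $Q(v,v)<0$. Extend $v$ periodically and truncate it to a large square. Boundary effects are of lower order than the area, so we obtain a finitely supported $v^0$ on $\mathbb Z^2$ with $Q(v^0,v^0)<0$.

Give each vertex nine cells, so that all cells together tile a square *base image*. The vertex owns the pixels of its cells, and we assign them the following amplitudes:

- one cell carries $\lambda v^0$;
- four *sending* cells carry $1$ at $x_0$;
- two *positive* cells carry $w_1$ at $x_1$;
- two *negative* cells carry $-w_0$ at $x_1$.

All other amplitudes are zero. Each of the eight single pixels has a positive $Q$-value. Choose $\lambda$ so that the nine $Q$-values sum to zero.

For every edge $j\to i$ make two exchanges. First exchange the owner and amplitude of the pixel $x_1$ between an unused sending cell of $j$ and an unused positive cell of $i$. Then do the same between an unused sending cell of $i$ and an unused negative cell of $j$.

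Let $X_i$ be the set of pixels now owned by $i$, and let $v_i$ be the image formed by their amplitudes. The two exchanges contribute $\eta_1(w_1^2-w_0^2)$ to $Q(v_i,v_j)$ and $\eta_1(w_0w_1-w_1w_0)=0$ to $Q(v_j,v_i)$. Every $X_i$ has the same multiset of pairs (value of $w$, amplitude). Divide all $v_i$ by their common $w$-norm. They become $w$-orthonormal, and
$$Q(v_i,v_j)=\chi E_{ij}+\Delta_{ij}, \tag{12}$$
where $\chi>0$ is a constant and $\max_i\sum_j|\Delta_{ij}|\to0$ as $m\to\infty$.

*Step 2: the frame.* The actual image consists of $p\ell$ periodically arranged copies of the base image, where $\ell$ is large and $p\ell$ is a square. Label the copies by $(t,a)\in\{1,\dots,\ell\}\times\mathbb Z_p$, and extend each $v_i$ periodically. For each vertex $i$ and each $\mathbf k\in\mathbb Z_p^\ell$, form the group
$$J_{i,\mathbf k}=\big\{(x,t,a):\ x\in X_i,\ \ a-k_t\in\{0,\dots,w(x)-1\}\big\}.$$
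All groups have the same size $K$, and $W=p^{\ell-1}w$.

Order the groups so that they all show the same sequence of amplitudes. Divided by $\sqrt\ell$, this sequence is a unit vector, and we take it as the first row of $D_1$. It yields the *active* atoms $\phi_{i,\mathbf k}=\ell^{-1/2}v_i1_{J_{i,\mathbf k}}$. The other atoms are *passive*.

Let $s$ be supported on the active coefficients, with $\|s\|_\infty\le\theta$. Let $\bar s_j$ be the mean of $s_{j,\mathbf k}$ over uniformly distributed $\mathbf k$. We claim that, for every $i$ and $\mathbf k$,
$$\phi_{i,\mathbf k}^T\Gamma\Psi s=\sum_jQ(v_i,v_j)\bar s_j-\bar s_i+O(\ell^{-1/2}), \tag{13}$$
where $Q$ is still evaluated on the base image.

For $x\in X_j$ we have
$$(\Psi s)(x,t,a)=\ell^{-1/2}v_j(x)\big(\bar s_j+\rho(x,t,a)\big).$$
Here $\rho(x,t,a)$ is the average of $\mathbb E[s_{j,\mathbf k}\mid k_t]-\bar s_j$ over the $w(x)$ values of $k_t$ that put this pixel into the group. The coordinates $k_t$ are independent, so Bessel's inequality gives $\sum_t\operatorname{Var}\mathbb E[s_{j,\mathbf k}\mid k_t]\le\theta^2$. By the Jensen and Cauchy–Schwarz inequalities,
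$$\sum_{t,a}\rho(x,t,a)^2\le p\theta^2,\qquad \sum_{t,a}|\rho(x,t,a)|\le p\theta\sqrt\ell .$$
A shift maps the copies of one base pixel bijectively onto the copies of another. The contribution of $\rho$ to the left side of (13) is therefore at most $\ell^{-1}\|v_i\|_1\|v_i\|_\infty\|\eta\|_1\,p\theta\sqrt\ell$, with the norms taken on the base image. The group contains $\ell w(x)$ copies of each $x\in X_i$, so the means contribute $\sum_j\langle v_i,\Gamma v_j\rangle_w\bar s_j$. This proves (13).

*Step 3: the data.* Let $\bar y$ equal $1$ on the pixels of amplitude zero and $0$ elsewhere. Its restriction to every group is the same nonzero vector, orthogonal to the first row of $D_1$. Complete $D_1$ so that no other row is orthogonal to this vector. Put
$$s^0=\theta\operatorname{sign}(\Phi\bar y),\qquad c_i=\chi\theta\Big(1-\sum_jE_{ij}\Big),$$
$$y^\circ=\Lambda\bar y+\Gamma\Psi s^0+\ell^{-1/2}\sum_ic_iv_i .$$

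*Step 4: decoding.* Suppose that $\|y-T(y)\|_\infty\le\epsilon\le1$. The definition of $T$ gives
$$y=y^\circ-\Gamma\Psi\operatorname{clip}(\Phi y)+(I+\Gamma)\big(y-T(y)\big).$$
By (11), $y-\Lambda\bar y$ is bounded independently of $\Lambda$ and of the graph. For a large constant $\Lambda$ it follows that $\operatorname{clip}(\Phi y)=s^0+s$, with $s$ supported on the active coefficients. Define $q_i=(1+\bar s_i/\theta)/2\in[0,1]$. By (12) and (13),
$$\phi_{i,\mathbf k}^Ty=\bar s_i+2\chi\theta\big(\tfrac12-(Eq)_i\big)+e_{i,\mathbf k}.$$
Choosing $m$ and $\ell$ large, and then $\epsilon$ small, makes $|e_{i,\mathbf k}|\le\chi\theta/20$.

If $(Eq)_i\le\frac12-\frac1{20}$, then $s_{i,\mathbf k}\ge\min(\theta,\ \bar s_i+\chi\theta/20)$ for every $\mathbf k$. Averaging over $\mathbf k$ forces $\bar s_i=\theta$, that is, $q_i=1$. In the same way, $(Eq)_i\ge\frac12+\frac1{20}$ forces $q_i=0$. Any profile within $1/50$ of $q$ is thus a $1/10$-equilibrium, and one can be computed from $y$ in polynomial time. ∎

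### C. Proof of Proposition 6

We reduce from satisfiability with three distinct variables per clause and at most four occurrences per variable, which is NP-complete [19]. The intermediate object is a network of threshold units. Stability questions for general asymmetric networks are known to be hard [20]. Here the couplings must come from $\Gamma W^{-1}$, whose asymmetry may be arbitrarily weak. Below, $W=w$.

*Step 1: a rotation.* Give each clause two cells. For $e=(e',e'')\in\mathbb R^2$, let $\iota(e)$ be the image with values $(e',e'')$ at $(x_0,x_1)$ in the first cell and $(-e'',e')$ at $(x_0,x_1)$ in the second. As $m\to\infty$,
$$\iota(e)^T\Gamma W^{-1}\iota(f)\to e^TRf,\qquad R=\begin{pmatrix}a&-a'\\a'&a\end{pmatrix},$$
where $a=\eta(0)(w_0^{-1}+w_1^{-1})>0$ and $a'=\eta_1(w_0^{-1}-w_1^{-1})\ne0$. So $R$ is a positive multiple of a rotation by an angle $\vartheta$ with $0<|\vartheta|<\pi/2$.

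Choose a power of two $d$ with $\pi/(2d)<|\vartheta|$. Let $e_j$ be the unit vector at angle $\pi j/d$, for $0\le j<d$. For signs $q_j=\pm1$ put $\Sigma=\sum_jq_je_j$. We claim that
$$\min_j\ q_j\,e_j^TR\Sigma<0\quad\text{for every choice of signs.} \tag{14}$$

The polynomial $X^d+1$ is irreducible over $\mathbb Q$, so $\Sigma\ne0$. If (14) failed, all $q_je_j$ would lie in the closed half-plane with inner normal $R\Sigma$. They would then be $d$ consecutive vertices of the regular $2d$-gon, and their sum $\Sigma$ would make an angle of at most $\pi/(2d)$ with $R\Sigma$. But this angle is $|\vartheta|$. This proves (14).

*Step 2: the network.* Each clause has $d$ units and each variable has one. Every unit $j$ has a *private pixel* at the origin of a cell of its own, and an image $a_j$ defined as follows.

- For the $j$-th unit of a clause, $a_j$ is $\iota(e_j)$ in the cells of that clause, together with a small value $\epsilon_0>0$ at the private pixel.
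- For a variable, $a_j$ is $\pm\Lambda_1\iota(e_*)$ in the cells of each clause containing it, with the sign of the literal, together with the value $\Lambda_2$ at the private pixel.

Here $e_*$ is a fixed vector with $e_j^TRe_*\ne0$ for all $j$. Empty cells complete the image to a square.

Let $C_{jl}$ be the limit of $a_j^T\Gamma W^{-1}a_l$ as $\epsilon_0\to0$ and $m\to\infty$. The convergence holds in the maximum row sum norm, uniformly over formulas. For a vector $q$ of signs define
$$F_j(q)=c_j+\sum_lC_{jl}q_l ,$$
with $c_j=3\Lambda_1e_j^TRe_*$ for clause units and $c_j=0$ for variables. Read the signs of the variables as truth values. In a clause with $t$ true literals,
$$F_j(q)=e_j^TR\,(\Sigma+2t\Lambda_1e_*).$$

Choose $\Lambda_1$ so large that, whenever $t\ge1$, this number has the sign of $e_j^TRe_*$. Then choose $\Lambda_2$ so large that $q_jF_j(q)\ge1$ for every variable and every $q$. This is possible because only $C_{jj}$ depends on $\Lambda_2$, and it grows like $\Lambda_2^2$. By (14) and finiteness, there is a constant $\delta>0$ with the following properties:

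- if the formula is satisfiable, some $q$ has $q_jF_j(q)\ge\delta$ for all $j$;
- if it is not, every $q$ has $q_jF_j(q)\le-\delta$ for some $j$.

*Step 3: the frame.* Call the private pixels and the four chosen pixels of each clause *marked*. Let $\bar y$ be $0$ on marked pixels and $1$ elsewhere.

The lists of values of the images $a_j$ are of finitely many types. Adjusting $\epsilon_0$ and $\Lambda_2$ makes the sum of each list nonzero. Among the positions of a group, reserve a separate set for each type, and add two spare positions. This defines $K$. For each type, let one row of $D_1$ be its normalized list, placed on its own positions. These rows are orthonormal.

Unit $j$ receives a group of weight $g\|a_j\|_2$, where $g>0$ is small. The positions of its type hold its marked pixels. The other positions hold unmarked pixels from the cell of its private pixel. This group has the *active* atom $\phi_j=a_j/\|a_j\|_2$. All other atoms are *passive*.

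We now add groups to make $W=w$ exactly. Take $g$ so small that the weight placed so far on any pixel is at most $1/4$. Split the weight still missing at a marked pixel equally among $4p$ groups. Each holds this pixel in the last spare position, and otherwise holds unused unmarked pixels of the same cell.

After this, the missing weights at the unmarked pixels lie in $[3/4,p]$. For large $m$, none exceeds $1/K$ times their sum over the cell. The polytope $\{0\le u\le1,\ \sum u=K\}$ has zero–one vertices. So the missing weights in a cell are a positive combination of indicators of $K$-element sets, which we take as further groups. There are finitely many kinds of cells, hence finitely many weights.

The restrictions of $\bar y$ to the groups form a finite set of vectors, each with a $1$ in the first spare position. None lies in the span of the rows chosen so far. We can therefore complete $D_1$ by rows that are orthogonal to none of them. Since the lists have nonzero sums, all passive coefficients of $\bar y$ are nonzero. Its active coefficients vanish.

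*Step 4: the data.* Let $y^\circ$ be $\Lambda\bar y$ plus values at the private pixels, chosen so that
$$\phi_j^Ty^\circ=\theta+\frac{g\theta}{2\|a_j\|_2}\Big(c_j+\sum_lC_{jl}\Big).$$
By (2), an equilibrium has the form $y=y^\circ-\Gamma\Psi s$. By (11), for a large constant $\Lambda$ all passive coefficients of such an image exceed $\theta$ in modulus whenever $\|s\|_\infty\le2\theta$. Thus only active entries of $s$ can be nonzero.

Put $q_j=1$ if the active coefficient $u_j=\phi_j^Ty$ is kept, and $q_j=-1$ if it is discarded. Then
$$s_j=\frac{1-q_j}2\,u_j,\qquad u_j=\phi_j^Ty^\circ-\frac g{\|a_j\|_2}\sum_l\big(a_j^T\Gamma W^{-1}a_l\big)s_l .$$
For small $g$ and any $q$, this linear system is a contraction in the maximum norm. Its unique solution has $u_j=\theta+O(g)$. Substituting this estimate gives
$$\frac{2\|a_j\|_2}{g\theta}\,(u_j-\theta)=F_j(q)+\tilde e_j .$$
We obtain $|\tilde e_j|\le\delta/2$ by taking $\epsilon_0$ small, then $m$ large, and then $g$ small.

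The solution is an equilibrium exactly when $q_j(u_j-\theta)\ge0$ for all $j$. By Step 2, such a $q$ exists if and only if the formula is satisfiable. ∎

### D. Proof of Theorem 7

Convergence follows from Propositions 1 and 2. Its failure in (a) follows from Proposition 4(b).

For the remaining claims, take the checkerboard pattern with values $q<p$, where $p/q\le\kappa_0$. On the span of the indicators of the two colors, $P$ has the matrix (10) with $(c',r')=(c,r)$. This matrix is not symmetric, so the pattern does not commute with $H$. Proposition 6 then gives the hardness and the failure of convergence in (b).

The quadratic form of the same matrix at $(1,-1)/\sqrt2$ equals $c+r\,k(p/q)$. This exceeds $1$ when $p/q>\kappa_*$. Then (C) fails, and Proposition 5 gives the hardness in (a). ∎

## References

[1] A. Danielyan, V. Katkovnik, and K. Egiazarian, "BM3D frames and variational image deblurring," *IEEE Trans. Image Process.*, vol. 21, 2012. arXiv:1106.6180.

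[2] K. Dabov, A. Foi, V. Katkovnik, and K. Egiazarian, "Image denoising by sparse 3-D transform-domain collaborative filtering," *IEEE Trans. Image Process.*, vol. 16, 2007.

[3] S. V. Venkatakrishnan, C. A. Bouman, and B. Wohlberg, "Plug-and-play priors for model based reconstruction," *Proc. IEEE GlobalSIP*, 2013.

[4] E. K. Ryu, J. Liu, S. Wang, X. Chen, Z. Wang, and W. Yin, "Plug-and-play methods provably converge with properly trained denoisers," *Proc. ICML*, 2019.

[5] Y. Sun, Z. Wu, X. Xu, B. Wohlberg, and U. S. Kamilov, "Scalable plug-and-play ADMM with convergence guarantees," arXiv:2006.03224.

[6] M. Hasannasab, J. Hertrich, S. Neumayer, G. Plonka, S. Setzer, and G. Steidl, "Parseval proximal neural networks," arXiv:1912.10480.

[7] J. A. Geppert and G. Plonka, "Frame soft shrinkage operators are proximity operators," arXiv:1910.01820.

[8] P. Nair, R. G. Gavaskar, and K. N. Chaudhury, "Fixed-point and objective convergence of plug-and-play algorithms," arXiv:2104.10348.

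[9] A. Sinha, B. Kumar, C. D. Athalye, and K. N. Chaudhury, "Linear convergence of plug-and-play algorithms with kernel denoisers," arXiv:2505.15318.

[10] D. Banerjee and K. N. Chaudhury, "On the Schur stability of some image reconstruction operators," arXiv:2509.06715.

[11] T. Blumensath and M. E. Davies, "Iterative thresholding for sparse approximations," *J. Fourier Anal. Appl.*, vol. 14, 2008.

[12] Y. Zhang, B. Dong, and Z. Lu, "$\ell_0$ minimization for wavelet frame based image restoration," arXiv:1105.2782.

[13] P.-L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM J. Numer. Anal.*, vol. 16, 1979.

[14] G. T. Buzzard, S. H. Chan, S. Sreehari, and C. A. Bouman, "Plug-and-play unplugged: Optimization free reconstruction using consensus equilibrium," arXiv:1705.08983.

[15] E. Winston and J. Z. Kolter, "Monotone operator equilibrium networks," *Proc. NeurIPS*, 2020.

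[16] S. M. Robinson, "Some continuity properties of polyhedral multifunctions," *Math. Programming Study*, vol. 14, 1981.

[17] C. Papadimitriou and B. Peng, "Public goods games in directed networks," arXiv:2106.00718.

[18] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos, "Pure-Circuit: Tight inapproximability for PPAD," arXiv:2209.15149.

[19] C. A. Tovey, "A simplified NP-complete satisfiability problem," *Discrete Appl. Math.*, vol. 8, 1984.

[20] S. Porat, "Stability and looping in connectionist models with asymmetric weights," *Biol. Cybern.*, vol. 60, 1989.
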